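\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\CH}{\mathcal C_H}
\newcommand{\CI}{\mathcal C_\infty}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normD}[1]{\lVert #1\rVert_D}

\title{Optimal Regret for Online Storage Control\\
with Age-Dependent Retention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online storage control with adversarial arrivals and convex
costs when a known fraction $\rho_i$ of each arrival survives to age $i$.
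For geometric decay with retention time $\tau\le T$, the minimax regret
against cumulative policies is known to have order $\tau^{3/2}\sqrt T$.
We show that the rate depends on the shape of the curve $\rho$ as well as
on its time scale. For every curve, a controller that schedules each
arrival once and for all has regret $O(\Gamma_T\sqrt T)$, where
$\Gamma_T^2=\sum_{i<T}i^2\rho_i^2$. A renewal construction gives a
matching lower bound, with a universal constant, for every log-convex
curve. In particular, for $\rho_i=(1+i)^{-\beta}$ the minimax regret is
of order $\sqrt T$, $\sqrt{T\log T}$, or $T^{2-\beta}$ according as
$\beta$ is above, equal to, or below $3/2$. When the loss rate increases
with age, withdrawing old stock first creates a surplus that pays for
changes of policy. For a class of such curves with shelf life $\tau$,
including straight-line decay, the minimax regret is
$\Theta(\tau\sqrt T+\tau^2\log(T/\tau))$ for all $T\ge2\tau$.
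On long horizons this is smaller than the geometric rate by a factor
of order $\sqrt\tau$. All rates hold for fixed cost constants.
\end{abstract}

\section{Introduction}

A cumulative policy prescribes, for each age, the fraction of an arrival
that has been withdrawn by that age. Asgari and Neely~\cite{an-cumulative}
found the minimax regret against these policies for the storage system
$x_{t+1}=\alpha x_t-u_t+w_t$ with $0\le u_t\le\alpha x_t$. For
$\alpha\ge1/2$ it has order $\sqrt T\min\{T,\tau\}^{3/2}$, where
$\tau=(1-\alpha)^{-1}$. In that system the policies distinguish ages,
but the stock does not: every unit decays at the same rate.

The policies make equal sense for an arbitrary \emph{retention curve}
$\rho_i$, the fraction of an arrival that survives to age $i$. A mixture
of materials with different decay rates has a loss rate that falls with
age, and perishable goods have one that rises. We ask which feature of
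the curve determines the regret. One might expect the answer
$\tau^{3/2}\sqrt T$ for every curve that decays on a single time scale
$\tau$. This is false, and the two directions of age dependence obey
different laws.

Our first contribution is an upper bound of order
\[
\Gamma_T\sqrt T,
\qquad
\Gamma_T=\Bigl(\sum_{i=1}^{T-1}i^2\rho_i^2\Bigr)^{1/2},
\]
for every curve (Theorem~\ref{thm:upper}), together with a matching lower
bound for every curve whose loss rate does not increase with age
(Theorem~\ref{thm:renewal}). The constants do not depend on the curve.
The controller accounts for all future effects of its past decisions in
one quadratic potential. The lower bound uses all time scales at once,
with holding fees derived from a renewal process.

Our second contribution is the sharp rate for regular curves whose loss
rate strictly increases with age (Theorems~\ref{thm:aging-upper}
and~\ref{thm:aging-lower}). A mixture of policies keeps some old stock
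while withdrawing some young stock. Keeping the same total in younger
stock saves an amount proportional to the variance of the stock level
under the mixture. The same variance bounds the extra stock requested by
an exponential-weights update. The saving therefore pays for learning,
and the factor $\sqrt\tau$ caused by slow replenishment disappears.

Some resulting minimax rates are listed below. The first line is the
result of~\cite{an-cumulative}, and lines involving $\tau$ assume
$T\ge2\tau\ge10$.
\[
\begin{array}{l|l|l}
\text{Curve}&\rho_i&\text{Order of the minimax regret}\\ \hline
\text{Geometric}&(1-1/\tau)^i&\tau^{3/2}\sqrt T\\
\text{Fixed lifetime}&\mathbf 1\{i<\tau\}&\tau^{3/2}\sqrt T\\
\text{Straight line}&[1-i/\tau]_+&\tau\sqrt T+\tau^2\log(T/\tau)\\
\text{Power law, }\beta>3/2&(1+i)^{-\beta}&\sqrt T\\
\text{Power law, }\beta=3/2&(1+i)^{-\beta}&\sqrt{T\log T}\\
\text{Power law, }0\le\beta<3/2&(1+i)^{-\beta}&T^{2-\beta}
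\end{array}
\]

Throughout, the curve is known, capacity is not binding, and the
controller may choose the ages from which it withdraws. There is no free
disposal: everything removed counts in the action. For curves outside
the classes above we prove upper and lower bounds that need not match.

\subsection{Related work}

The closest work is that of Asgari and
Neely~\cite{an-sdac,an-cumulative}, which treats geometric retention.
From it we take the policy class, the cumulative coordinates with their
weighted isotonic projection, and the independent-sign lower bound. We
also take the idea, from~\cite{an-cumulative}, of charging a holding fee
that offsets a later random reward. Under geometric decay one fee is
fair to stock of every age. Under other curves it is not, and the
controller can profit by keeping only the favored ages. Our two lower
bounds overcome this difficulty in different ways.

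Regret bounds for online control commonly add a movement penalty to the
regret on surrogate costs. This approach appears in Anava, Hazan, and
Mannor~\cite{anava} and Agarwal et al.~\cite{agarwal}. Kumar, Dean, and
Kleinberg~\cite{kumar} extend it to unbounded memory and prove that it is
tight in the worst case over their framework. Applied directly to
mixtures of our two endpoint policies, it gives a bound of order
$(T\sum_{i<T}\rho_i\sum_{i<T}i\rho_i)^{1/2}$. For power laws with
$1<\beta<2$ this is $T^{(3-\beta)/2}$, which exceeds the minimax rate by
a power of $T$. The quantity $\Gamma_T$ has the form of their
$2$-effective memory capacity, but it enters the bound differently.

Xu~\cite{xu} reduces online linear control to learning with switching
costs. His converse assumes unconstrained inputs and holds up to a
system-dependent factor, whereas we have constrained inputs and seek the
dependence on the system. For strongly convex costs, he uses a Jensen
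gain to pay for changes of reference. Our surplus plays a similar role.
It comes from the dynamics, so it is available for linear costs.

The choice between issuing old and new stock is a classical subject in
inventory theory~\cite{derman,pierskalla}. Hihat et al.~\cite{hihat}
study online inventory problems with perishability, in which the learner
places orders and competes with a fixed order level. Here arrivals are
exogenous, and the learner controls withdrawals.

Several tools are standard. Choosing a decision so that a potential
cannot increase is the principle behind defensive
forecasting~\cite{vovk} and relaxation methods~\cite{rakhlin}. Running
exponential weights on a tree with scale-dependent rates is algorithmic
chaining~\cite{chaining}. We also use the Hardy--Copson
inequality~\cite{hardy} and Kaluza's theorem on log-convex
sequences~\cite{kaluza}, whose short proofs are included.

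\section{Model and feedback}
\label{sec:model}

Let $[q]_+=\max\{q,0\}$, and let $\norm{\cdot}$ be the Euclidean norm.
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants,
unless a subscript names a parameter on which the constants depend.

Fix $T\ge3$ and a known retention curve
$1=\rho_0\ge\rho_1\ge\cdots\ge0$ with $\rho_1>0$. When $\rho_i>0$, put
$\alpha_i=\rho_{i+1}/\rho_i$. The arrival $w_s\in[0,1]$ enters at the end
of round $s$ and has age $i$ at the start of round $s+1+i$. There are no
arrivals before round one. During a round, stock of age $i$ shrinks by
the factor $\alpha_i$, and the controller then withdraws from what
survives.

Formally, let $z_{s,j}$ be the fraction of arrival $s$ withdrawn through
round $s+j$. Feasibility means $0=z_{s,0}\le z_{s,1}\le\cdots\le1$.
The total stock and total withdrawal are
\begin{equation}
\label{eq:dynamics}
x_t=\sum_{j=1}^{t-1}\rho_{j-1}(1-z_{t-j,j-1})w_{t-j},
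\qquad
u_t=\sum_{j=1}^{t-1}\rho_j(z_{t-j,j}-z_{t-j,j-1})w_{t-j}.
\end{equation}
If $\rho_i=\alpha^i$, then $x_{t+1}=\alpha x_t-u_t+w_t$ and the attainable
actions form the interval $[0,\alpha x_t]$. This recovers the model
of~\cite{an-cumulative}.

In round $t$ the controller selects the numbers $z_{t-j,j}$. It then
learns $w_t$ and a convex function $c_t:\R_+^2\to\R$, and pays
$c_t(x_t,u_t)$. At every feasible pair it can query a subgradient of
$c_t$ whose components are at most $L_x>0$ and $L_u\ge0$ in absolute
value. Put $L=L_x+L_u$. Our controllers query only at $(x_t,u_t)$, and we
call the answer $\zeta_t=(\zeta_t^x,\zeta_t^u)$.

A curve is \emph{log-convex} if it is positive and $\alpha_i$ is
nondecreasing. Geometric curves, their mixtures, and power laws are
examples. A curve is \emph{$(\tau,A)$-aging}, for an integer $\tau\ge2$
and $A\ge1$, if $\rho_{\tau-1}>\rho_\tau=0$ and
\begin{align}
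\rho_i-\rho_{i+1}&\le A/\tau&&(i\ge0),
\label{eq:slope}\\
\alpha_i-\alpha_{i+1}&\ge\kappa:=1/(A\tau^2)&&(0\le i\le\tau-2),
\label{eq:curv-lower}\\
\alpha_i-\alpha_{i+1}&\le A/\tau^2&&(0\le i\le\tau/2-1).
\label{eq:curv-upper}
\end{align}
Only the lower bound uses \eqref{eq:curv-upper}. The straight line
$\rho_i=[1-i/\tau]_+$ is $(\tau,4)$-aging, since it has
$\alpha_i-\alpha_{i+1}=1/((\tau-i)(\tau-i-1))$.

\section{Cumulative policy classes}
\label{sec:policies}

Following~\cite{an-cumulative}, let $\CI$ consist of all sequences
$0=y_0\le y_1\le\cdots\le1$, and let $\CH$ consist of those that are
constant from index $H$ onward. We identify $\CH$ with a subset of
$\R^H$. The policy $y$ sets $z_{s,j}=y_j$ for every $s$, and its
trajectory is denoted by $(x_t(y),u_t(y))$. For either class
$\mathcal C$, define
\[
\Reg_T(\mathcal C)
=\sum_{t=1}^Tc_t(x_t,u_t)
-\inf_{y\in\mathcal C}\sum_{t=1}^Tc_t(x_t(y),u_t(y)).
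\]
Convexity gives
\begin{equation}
\label{eq:linearize}
\Reg_T(\mathcal C)\le\sup_{y\in\mathcal C}\sum_{t=1}^T
\bigl(\zeta_t^x(x_t-x_t(y))+\zeta_t^u(u_t-u_t(y))\bigr).
\end{equation}
Every class contains the two endpoint policies: $y^{(0)}$, which never
withdraws, and $y^{(1)}$, which withdraws each arrival in the next round.

For $j\ge1$, the \emph{pure policy} $j$ is $y_i=\mathbf1\{i\ge j\}$.
Its trajectory is
\[
x_t[j]=\sum_{i=0}^{j-1}\rho_iw_{t-1-i},
\qquad
u_t[j]=\rho_jw_{t-j}.
\]

\begin{lemma}[Pure policies]
\label{lem:pure}
We have $0\le u_t[j]\le1$, $|x_t[j]-x_t[j']|\le|j-j'|$, and
$|x_{t+1}[j]-x_t[j]|\le1$. If $\rho_\tau=0$, the trajectory of each
$y\in\CI$ is a fixed convex combination of those of the pure policies
$1,\ldots,\tau$.
\end{lemma}

\begin{proof}
The first two bounds are immediate. For the third, write
\[
x_{t+1}[j]-x_t[j]
=w_t-\sum_{i=0}^{j-2}(\rho_i-\rho_{i+1})w_{t-1-i}-\rho_{j-1}w_{t-j}.
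\]
The subtracted coefficients are nonnegative and sum to one. For the last
claim, use the weights $y_j-y_{j-1}$ for $j<\tau$ and $1-y_{\tau-1}$ for
$j=\tau$.
\end{proof}

\section{Age-aware control}
\label{sec:algorithm}

\subsection{Committed schedules}
\label{sec:committed}

The first controller works for every curve. At the start of round $s+1$
it fixes the entire schedule $z_s=(z_{s,j})_j$ of arrival $s$, and it
never revises that schedule.

Let $n$ be the largest $i\le T-1$ with $\rho_i>0$. Later coordinates do
not affect \eqref{eq:dynamics}, so we work in $\mathcal C_n$. Put
$D=\operatorname{diag}(i^2\rho_i^2)_{i\le n}$ and
$\normD{\delta}^2=\delta^\top D\delta$. For $s<r\le T$ and $j=r-s$, define
\[
M_{r,s}\delta
=w_s\bigl(-\sqrt{L_x}\,\rho_{j-1}\delta_{j-1},\
\sqrt{L_u}\,\rho_j(\delta_j-\delta_{j-1})\bigr),
\qquad\delta\in\R^n,
\]
where $\delta_i=0$ outside $1,\ldots,n$. Let
$\gamma_r=(\zeta_r^x/\sqrt{L_x},\zeta_r^u/\sqrt{L_u})$, with $0/0=0$.
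Then $\norm{\gamma_r}^2\le L$, and the $r$th term of
\eqref{eq:linearize} equals
$\langle\gamma_r,\sum_{s<r}M_{r,s}(z_s-y)\rangle$. Define
\[
B_t\delta=\Bigl(\sum_{s<t}M_{r,s}\delta\Bigr)_{r=t}^T,
\qquad
E_t(y)=\Bigl(\sum_{s<t}M_{r,s}(z_s-y)\Bigr)_{r=t}^T,
\qquad
G_t=\sum_{s<r<t}M_{r,s}^\top\gamma_r.
\]
Thus $E_t(y)$ lists the present and future deviations from policy $y$ to
which the controller is already committed. Let $B_t^-$ and $E_t^-$ be the
same objects with the arrival $s=t-1$ omitted.

\begin{lemma}[Size of the commitments]
\label{lem:hardy}
Both $\norm{B_t\delta}^2$ and $\norm{B_t^-\delta}^2$ are at most
$6L\normD{\delta}^2$.
\end{lemma}

\begin{proof}
Put $a_k=\sum_{i\ge k}\rho_i|\delta_i|$. The entry $r=t+k$ of $B_t\delta$
involves only $j\ge k+1$, and hence only $\delta_i$ with $i\ge k$. Apart
from the factors $\sqrt{L_x}$ and $\sqrt{L_u}$, the coefficient of
$\delta_i$ in either component lies in $[-\rho_i,\rho_i]$. For the second
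component, this is because it is a difference of two numbers in
$[0,\rho_i]$. Therefore $\norm{B_t\delta}^2\le L\sum_{k\ge0}a_k^2$.
Cauchy--Schwarz gives $a_0^2\le(\pi^2/6)\normD{\delta}^2$. Moreover,
\[
\sum_{k\ge1}a_k^2
=\sum_{k\ge1}k(a_k^2-a_{k+1}^2)
\le2\sum_{k\ge1}k\rho_k|\delta_k|a_k
\le2\normD{\delta}\Bigl(\sum_{k\ge1}a_k^2\Bigr)^{1/2},
\]
so this sum is at most $4\normD{\delta}^2$. Setting $w_{t-1}=0$ gives the
claim for $B_t^-$.
\end{proof}

Let $\Pi_D$ be the projection onto $\mathcal C_n$ in the $D$ norm, and put
$\eta=\sqrt{T/3}/\Gamma_T$. At the start of round $t\ge2$, the controller
takes $z_{t-1}$ to be the solution of
\begin{equation}
\label{eq:update}
z=\Pi_D\Bigl(\tfrac12\mathbf1
-\frac{1}{12\eta L}D^{-1}\bigl(G_t+\eta B_t^\top E_t^-(z)\bigr)\Bigr).
\end{equation}
All data in this equation are known at that time. By
Lemma~\ref{lem:hardy}, the right side is a $\frac12$-contraction in the
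$D$ norm. The solution is therefore unique, and iteration converges to
it geometrically. As in~\cite{an-cumulative}, the projection is a
weighted isotonic regression.

\subsection{Oldest-first reserves}
\label{sec:reserves}

The second controller is for a $(\tau,A)$-aging curve and $T\ge2\tau$.
It learns a distribution over pure policies and sets aside part of each
arrival to follow changes in that distribution.

\paragraph{Weights.}
Put $d=\lceil\tau^2/T\rceil$ and
$\mathcal J=\{1,1+d,1+2d,\ldots\}\cap[1,\tau]$, so that
$|\mathcal J|\le\lceil T/\tau\rceil$. Define
\[
K=\max\{0,\lceil\log_2(T/\tau^2)\rceil\},
\qquad
\theta_k=\tfrac14\,2^{(k-K)/2},
\qquad
\eta_k=\frac{\kappa\theta_k}{100L}
\qquad(0\le k\le K).
\]
Summing geometric series gives
\begin{equation}
\label{eq:theta}
\theta:=\sum_{k=0}^K\theta_k<1,
\qquad
\sum_{k=0}^K2^{-k}\theta_k\le4\theta_0\le\frac{\tau}{\sqrt T}.
\end{equation}
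The \emph{cells} of level $k\le K$ are the nonempty sets
$\mathcal J\cap((m-1)\tau2^{-k},m\tau2^{-k}]$ with $m$ an integer. Cells
at different levels are regarded as distinct. The children of a cell of
level $k<K$ are its subcells of level $k+1$. The children of a cell of
level $K$ are its points.

Let $\ell_t(j)=\zeta_t^xx_t[j]+\zeta_t^uu_t[j]$. We specify a distribution
$p_t$ on $\mathcal J$ through the conditional probabilities of the
children $I'$ of each cell $I$. These are uniform at $t=1$. If $I$ has
level $k$, they are updated by
\begin{equation}
\label{eq:hedge}
p_{t+1}(I'\mid I)\propto p_t(I'\mid I)\exp(-\eta_k\ell_t(I')),
\qquad
\ell_t(I')=\sum_{j\in I'}p_t(j\mid I')\ell_t(j).
\end{equation}
For $j\in I'$, put $\omega_{t,I}(j)=p_{t+1}(I'\mid I)/p_t(I'\mid I)$.
Define the following vectors, which are zero outside $I$:
\[
\Delta_{t,I}(j)=p_{t+1}(I)\,p_t(j\mid I)\,(\omega_{t,I}(j)-1),
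\qquad
q^I_{s,t}(j)=\theta_kp_s(j)+\sum_{r=s}^{t-1}\Delta_{r,I}(j).
\]
Set $p_0=p_1$, $\ell_0=0$, and $\Delta_{0,I}=0$. Write $\sd_{t,I}$ for
standard deviation under $p_t(\cdot\mid I)$.

\begin{lemma}[Decomposition of the updates]
\label{lem:weights}
Let $I$ have level $k$, and let $s\le t\le s+\tau$. Then
$p_t/p_s\in[e^{-0.01},e^{0.01}]$ pointwise. The vector $q^I_{s,t}$ has
total mass $\theta_kp_s(I)$, and
\begin{equation}
\label{eq:q}
q^I_{s,t}\ge\tfrac12\theta_kp_t\ \text{ on }I,
\qquad
(1-\theta)p_s+\sum_Iq^I_{s,t}=p_t,
\end{equation}
where the sum is over all cells. For every function $h$ on $\mathcal J$,
\begin{equation}
\label{eq:cov}
|\langle\Delta_{t,I},h\rangle|
\le2\eta_k\,p_t(I)\sd_{t,I}(\ell_t)\sd_{t,I}(h).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pure}, $\ell_t$ varies by at most $L\tau2^{-k}$ on $I$.
Hence $|\log\omega_{t,I}|\le\eta_kL\tau\le\theta_k/(100\tau)$. Summing
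over levels and over at most $\tau$ rounds proves the ratio bound. We
also obtain $|\Delta_{t,I}|\le\theta_kp_t/(50\tau)$, which with the ratio
bound gives the inequality in \eqref{eq:q}.

The function $\omega_{t,I}$ has mean one under $p_t(\cdot\mid I)$. Thus
$\Delta_{t,I}$ has total mass zero, and $\langle\Delta_{t,I},h\rangle$ is
$p_{t+1}(I)$ times the covariance of $\omega_{t,I}$ and $h$. Now
$\omega_{t,I}$ is an $e^{0.01}\eta_k$-Lipschitz function of a conditional
mean of $\ell_t$. Its standard deviation is therefore at most
$e^{0.01}\eta_k\sd_{t,I}(\ell_t)$, and \eqref{eq:cov} follows.

Finally, for $j\in I'$,
\[
\Delta_{t,I}(j)=p_{t+1}(I')p_t(j\mid I')-p_{t+1}(I)p_t(j\mid I).
\]
Along the path from the root to $j$, these terms telescope to
$p_{t+1}(j)-p_t(j)$. This proves the identity in \eqref{eq:q}.
\end{proof}

\paragraph{Withdrawals.}
The controller divides the stock into accounts. The \emph{main account}
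receives $(1-\theta)w_s$ and withdraws it according to the mixture $p_s$
of pure policies. Each cell $I$, of level $k$, has a \emph{reserve} that
receives $w_s^I=\theta_kp_s(I)w_s$. These shares add up to $w_s$.

Fix $I$ and omit it from the notation where possible. For ages
$0\le i<\tau$, put
\[
\mu_{t,i}=\rho_iw^I_{t-1-i},
\qquad
v_{t,i}=\rho_iw_{t-1-i}\sum_{j>i}q_{t-1-i,t-1}(j).
\]
Here $\mu_t$ is the age profile that the reserve would have without
withdrawals, and $0\le v_t\le\mu_t$ by Lemma~\ref{lem:weights}. The
reserve's target stock and target withdrawal are
\[
\widetilde x_t=\sum_iv_{t,i},
\qquad
\widetilde u_t=\sum_i\rho_{i+1}w_{t-1-i}\,q_{t-1-i,t-1}(i+1).
\]
In round $t$, after decay, the reserve withdraws whatever it holds in
excess of $\sum_{i\ge1}v_{t+1,i}$, \emph{taking the oldest stock first}.
This level equals $\widetilde x_{t+1}-w_t^I$. It is nonnegative and is
known at the start of round $t$, so the rule is feasible and causal.

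\section{Regret guarantees}
\label{sec:upper}

\begin{theorem}[Regret bound for every curve]
\label{thm:upper}
For every retention curve and every admissible sequence, the controller
\eqref{eq:update} satisfies
\[
\Reg_T(\CI)\le\sqrt3\,L\,\Gamma_T\sqrt T.
\]
\end{theorem}

The proof adds the squared commitments to the linearized regret. For
$1\le t\le T+1$, with $E_{T+1}$ empty, define
\[
F_t(y)=\sum_{r<t}\Bigl\langle\gamma_r,\sum_{s<r}M_{r,s}(z_s-y)\Bigr\rangle
+\frac\eta2\norm{E_t(y)}^2-6\eta L\normD{y-\tfrac12\mathbf1}^2.
\]

\begin{lemma}[The new schedule maximizes the potential]
\label{lem:maximizer}
For $2\le t\le T$, the schedule $z_{t-1}$ maximizes $F_t$ over
$\mathcal C_n$.
\end{lemma}

\begin{proof}
The Hessian of $F_t$ is $\eta B_t^\top B_t-12\eta LD$, so $F_t$ is concave
by Lemma~\ref{lem:hardy}. Its gradient is
\[
\nabla F_t(y)=-G_t-\eta B_t^\top E_t(y)-12\eta LD(y-\tfrac12\mathbf1).
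\]
At $z=z_{t-1}$ the newest arrival contributes no deviation, so
$E_t(z)=E_t^-(z)$. Equation \eqref{eq:update} therefore reads
$z=\Pi_D(z+(12\eta L)^{-1}D^{-1}\nabla F_t(z))$. Equivalently,
$\langle\nabla F_t(z),y-z\rangle\le0$ for all $y\in\mathcal C_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $e=\sum_{s<t}M_{t,s}(z_s-y)$ be the first entry of $E_t(y)$. The other
entries form $E_{t+1}^-(y)$. If $t<T$ and $y=z_t$, or if $t=T$ and $y$ is
arbitrary, they also form $E_{t+1}(y)$. In these cases
\[
F_{t+1}(y)-F_t(y)
=\langle\gamma_t,e\rangle-\frac\eta2\norm e^2\le\frac L{2\eta}.
\]
Lemma~\ref{lem:maximizer} now gives $\max F_{t+1}\le\max F_t+L/(2\eta)$
for every $t\le T$. We have $F_1\le0$ and
$\normD{y-\frac12\mathbf1}^2\le\Gamma_T^2/4$, so \eqref{eq:linearize}
yields
\[
\Reg_T(\CI)\le\frac{LT}{2\eta}+\frac32\eta L\Gamma_T^2
=\sqrt3\,L\,\Gamma_T\sqrt T.\qedhere
\]
\end{proof}

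\subsection{Aging curves}

For straight-line decay, $\Gamma_T\asymp\tau^{3/2}$ when $T\ge\tau$.
The reserves give a smaller bound.

\begin{theorem}[Regret bound for aging curves]
\label{thm:aging-upper}
For a $(\tau,A)$-aging curve, $T\ge2\tau$, and every admissible sequence,
the controller of Section~\ref{sec:reserves} satisfies
\[
\Reg_T(\CI)\lesssim AL\bigl(\tau\sqrt T+\tau^2\log(T/\tau)\bigr).
\]
\end{theorem}

We first measure the gain from holding young stock. For age profiles
$0\le v\le\mu$, define
\[
\phi_\mu(x)=\max\Bigl\{\sum_i\alpha_iv_i':
0\le v'\le\mu,\ \sum_iv_i'=x\Bigr\},
\qquad
S(\mu,v)=\phi_\mu\Bigl(\sum_iv_i\Bigr)-\sum_i\alpha_iv_i\ge0.
\]
Since $\alpha_i$ decreases, the maximum is attained by filling the
youngest ages first. The function $\phi_\mu$ is nondecreasing and
$1$-Lipschitz.

\begin{lemma}[Surplus dominates variance]
\label{lem:surplus}
Let $\bar\mu\in[0,1]^\tau$, let $J$ be random in $\{1,\ldots,\tau\}$, and
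put $V=\Var(\sum_{i<J}\bar\mu_i)$. Suppose that $\lambda\ge0$ and, for
all $i$,
\[
v_i\ge\lambda\bar\mu_i\Prob(J>i),
\qquad
\mu_i-v_i\ge\lambda\bar\mu_i\Prob(J\le i).
\]
Then $S(\mu,v)\ge\frac12\lambda\kappa(V-\frac14)$.
\end{lemma}

\begin{proof}
Put $X_j=\sum_{i<j}\bar\mu_i$ and $\bar v_i=\bar\mu_i\Prob(J>i)$. Let $Q$
be the piecewise linear interpolant of $x^2$ at the knots $X_j$. Adjacent
knots are at most one apart, so $Q(x)\le x^2+\frac14$. On $[X_i,X_{i+1}]$
the function $\phi_{\bar\mu}+\frac\kappa2Q$ has slope
$\alpha_i+\frac\kappa2(X_i+X_{i+1})$. These slopes are nonincreasing by
\eqref{eq:curv-lower}. Jensen's inequality gives
\[
S(\bar\mu,\bar v)=\phi_{\bar\mu}(\E X_J)-\E\phi_{\bar\mu}(X_J)
\ge\frac\kappa2\bigl(\E X_J^2-Q(\E X_J)\bigr)
\ge\frac\kappa2\Bigl(V-\frac14\Bigr).
\]
Let $v'$ attain $\phi_{\bar\mu}(\E X_J)$. By the hypotheses,
$v+\lambda(v'-\bar v)$ lies between $0$ and $\mu$, and it has the same
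total as $v$. Hence $S(\mu,v)\ge\lambda S(\bar\mu,\bar v)$.
\end{proof}

\begin{lemma}[Tracking the mixture]
\label{lem:tracking}
In every round, both $|x_t-\langle p_{t-1},x_t[\cdot]\rangle|$ and
$|u_t-\langle p_{t-1},u_t[\cdot]\rangle|$ are at most $7A\tau/\sqrt T$.
\end{lemma}

\begin{proof}
By the identity in \eqref{eq:q}, the main account and the targets of all
reserves add up exactly to the stock and withdrawal of the mixture
$p_{t-1}$. It remains to compare each reserve with its targets.

Fix a cell $I$ of level $k$. Let $\widehat x_t$ and $\widehat u_t$ be its
actual stock and withdrawal, and put
\[
e_t=\widetilde x_t-\widehat x_t,\quad
P_t=\theta_kp_{t-1}(I),\quad
\phi_t=\phi_{\mu_t},\quad
S_t=S(\mu_t,v_t),\quad
m_t=\langle\Delta_{t-1,I},x_{t+1}[\cdot]\rangle.
\]
Because it withdraws oldest first, the reserve always holds the youngest
$\widehat x_t$ units of $\mu_t$. Thus
$\widehat x_{t+1}=\phi_t(\widehat x_t)-\widehat u_t+w_t^I$. For the
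target, substitute $q_{s,t}=q_{s,t-1}+\Delta_{t-1,I}$ for $s<t$, and
recall that $\Delta_{t-1,I}$ has total mass zero. This gives
\[
\widetilde x_{t+1}=\sum_i\alpha_iv_{t,i}-\widetilde u_t+w_t^I+m_t.
\]
Subtracting the two recursions, we obtain
\begin{equation}
\label{eq:balance}
e_{t+1}=\phi_t(\widetilde x_t)-\phi_t(\widehat x_t)
+m_t-S_t+\widehat u_t-\widetilde u_t.
\end{equation}
We have $e_1=0$. The withdrawal rule ensures that $e_{t+1}\ge0$, and that
$\widehat u_t=0$ whenever $e_{t+1}>0$. Since $\widetilde u_t\ge0$,
\begin{equation}
\label{eq:deficit}
e_{t+1}\le[e_t+m_t-S_t]_+.
\end{equation}

The profile $v_t$ equals $\mu_t$ at ages below $\min I$ and vanishes at
ages $\max I$ and above. Its youngest-first rearrangement $v'$ has the
same two properties and the same total. Using
$v_{t,i}\le2\rho_iP_t$ and \eqref{eq:slope}, we get
\begin{equation}
\label{eq:surplus-upper}
S_t=\sum_{\min I\le i<\max I}(1-\alpha_i)(v_{t,i}-v_i')
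\le2P_t(\rho_{\min I}-\rho_{\max I})\le2A\,2^{-k}P_t.
\end{equation}
If $I$ has one point, then $m_t=S_t=0$, and
\eqref{eq:balance}--\eqref{eq:deficit} show that the reserve meets both
targets exactly. Assume from now on that $I$ has at least two points, so
that $2^k<\tau$.

Let $V=\sd_{t-1,I}(x_t[\cdot])^2\le\tau^24^{-k}$. Lemma~\ref{lem:pure}
gives $\sd_{t-1,I}(x_{t+1}[\cdot])\le\sqrt V+1$ and
$\sd_{t-1,I}(\ell_{t-1})\le L(\sqrt V+1)$. Hence, by \eqref{eq:cov},
\begin{equation}
\label{eq:movement}
|m_t|\le\frac{\kappa P_t}{25}(V+1)\le2^{-k}P_t.
\end{equation}
By \eqref{eq:q}, Lemma~\ref{lem:surplus} applies with
$\bar\mu_i=\rho_iw_{t-1-i}$, $J\sim p_{t-1}(\cdot\mid I)$, and
$\lambda=P_t/2$. It gives $S_t\ge\frac14\kappa P_t(V-\frac14)$. The surplus
thus absorbs the variance term in \eqref{eq:movement}, and
$e_{t+1}\le e_t+\kappa P_t$.

The deficit cannot remain positive for $\tau$ consecutive rounds.
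Otherwise the reserve would make no withdrawal for $\tau$ rounds. It
would then hold its full profile $\mu_t$, whose total is at least the
target. The ratio bound in Lemma~\ref{lem:weights} therefore gives
\[
\max\{e_t,e_{t+1}\}\le2\tau\kappa P_t\le2\cdot2^{-k}P_t.
\]
Now \eqref{eq:balance}, \eqref{eq:surplus-upper}, and \eqref{eq:movement}
imply
\[
|\widehat u_t-\widetilde u_t|\le e_t+e_{t+1}+|m_t|+S_t\le7A\,2^{-k}P_t.
\]
The numbers $P_t$ sum to $\theta_k$ over the cells of level $k$. Summing
over levels and applying \eqref{eq:theta} proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aging-upper}]
By Lemma~\ref{lem:pure}, rounding a pure policy down to $\mathcal J$
changes $\sum_t\ell_t(j)$ by at most $L(d-1)T\le L\tau^2$. Combining this
with \eqref{eq:linearize} and Lemma~\ref{lem:tracking} gives
\[
\Reg_T(\CI)\le\sum_{t=1}^T\langle p_{t-1},\ell_t\rangle
-\min_{j\in\mathcal J}\sum_{t=1}^T\ell_t(j)+7AL\tau\sqrt T+L\tau^2.
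\]
Put $\Sigma=\sum_k\eta_k(L\tau2^{-k})^2$. Then $\Sigma\le L\tau/\sqrt T$
by \eqref{eq:theta}, and $\langle p_{t-1}-p_t,\ell_t\rangle\le2\Sigma$ by
\eqref{eq:cov}.

Exponential weights with $N$ experts, rate $\eta'$, and losses of range
$R$ has regret at most $(\log N)/\eta'+\eta'TR^2/8$ on every loss
sequence~\cite[Theorem~2.2]{cbl}. Apply this to \eqref{eq:hedge} at each
cell on the path to $j$, and add the inequalities. The result is
\[
\sum_{t=1}^T\bigl(\langle p_t,\ell_t\rangle-\ell_t(j)\bigr)
\le\sum_{k<K}\frac{\log2}{\eta_k}+\frac{\log|\mathcal J|}{\eta_K}
+\frac{T\Sigma}8.
\]
The first sum is empty if $K=0$. Otherwise it is
$\lesssim AL\tau^22^{K/2}\lesssim AL\tau\sqrt T$. The second term is at
most $400AL\tau^2\log\lceil T/\tau\rceil$. Since $T/\tau\ge2$, the theorem
follows.
\end{proof}

\section{Lower bounds and the minimax rates}
\label{sec:lower}

Let $\mathfrak R_T(\mathcal C)$ be the infimum, over all randomized
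causal feasible controllers, of the largest expected regret on an
admissible sequence fixed in advance. In each construction below, the
inputs are functions of finitely many independent uniform signs, drawn
independently of the controller. A lower bound on the regret averaged
over the signs is therefore a lower bound on $\mathfrak R_T(\mathcal C)$.
All arrivals are binary, and all costs are linear in the stock.

We use Khintchine's inequality
$\E|\sum_ia_i\xi_i|\ge\norm a/\sqrt2$ for independent uniform signs
$\xi_i$~\cite{haagerup}. The next bound is the independent-sign argument
of~\cite{an-sdac}, applied to a general curve.

\begin{lemma}[Independent signs]
\label{lem:sign}
For every curve and for $\mathcal C=\CH$ or $\CI$,
$\mathfrak R_T(\mathcal C)\gtrsim L_x\sqrt T\sum_{i=1}^T\rho_i$.
\end{lemma}

\begin{proof}
Take $w_t=1$ and $c_t(x,u)=L_x\xi_tx$. Every controller has expected cost
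zero. The costs of the endpoint policies differ by
$L_x\sum_{t\ge3}\xi_t\sum_{i=1}^{t-2}\rho_i$, and the expected regret is
at least half the expected absolute value of this difference. Apply
Khintchine's inequality and
$\sum_{i=1}^{t-2}\rho_i\ge\frac{t-2}T\sum_{i=1}^T\rho_i$.
\end{proof}

\subsection{A renewal construction}

For a log-convex curve we construct fees that are exactly fair to every
new arrival and that never make it profitable to withdraw older stock.
The fees follow forecasts of future rewards, and the forecasts are
revised on all time scales.

\begin{theorem}[Lower bound for log-convex curves]
\label{thm:renewal}
For every log-convex curve and for $\mathcal C=\CH$ or $\CI$,
$\mathfrak R_T(\mathcal C)\gtrsim L_x\Gamma_T\sqrt T$.
\end{theorem}

Lemma~\ref{lem:sign} covers $T<14$, so assume $T\ge14$. Put
$\sigma_j=\rho_{j+1}/\rho_1$ for $j\ge0$ and $\sigma_j=0$ for $j<0$.
Call round $t+3$ \emph{time} $t$, and say that the arrival of round $a+1$
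has \emph{entry time} $a$. A unit arrival with entry time $a$ contributes
$\rho_1\sigma_{t-a}$, multiplied by its unwithdrawn fraction, to the stock
at each time $t\ge a$. The only other part of the stock is the newest
arrival. It is the same for all controllers, so it cancels from the
regret for linear costs.

Define $f_1,f_2,\ldots$ by $\sigma_n=\sum_{k=1}^nf_k\sigma_{n-k}$ for
$n\ge1$. Then $f_1=\sigma_1$ and
\[
\sigma_nf_{n+1}
=\sum_{k=1}^nf_k(\sigma_{n+1}\sigma_{n-k}-\sigma_n\sigma_{n+1-k}).
\]
Log-convexity and induction give $f_k\ge0$, which is Kaluza's
theorem~\cite{kaluza}. Monotonicity of $\sigma$ gives $\sum_kf_k\le1$.
Let $X$ equal $k$ with probability $f_k$ and $\infty$ with the remaining
probability. A walk that moves backward from time $r$ by independent
copies of $X$ visits time $a$ with probability $\sigma_{r-a}$.

We next choose a block length. Put $W(n)=\sum_{j=n}^{n+T-1}\sigma_j$ and
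$U=W(0)$, and define
\[
b=\min\Bigl\{\Bigl\lfloor\frac{T-2}{12}\Bigr\rfloor,\
\inf\{n\ge1:W(n)\le U/4\}\Bigr\},
\qquad
N=\Bigl\lfloor\frac{T-2}{12b}\Bigr\rfloor,
\qquad
U_b=\sum_{j=0}^{b-1}\sigma_j.
\]
Then $N\ge1$ and $12bN+2\le T\le25bN$. If $N\ge2$, then $W(b)\le U/4$ and
$U_b\ge3U/4$. If $N=1$, then $U_b\ge bU/T\ge U/25$.

For $1\le n\le3N$, period $n$ consists of the times
$4b(n-1),\ldots,4bn-1$. The first $b$ times of each period are entry times
of unit arrivals, and the last $b$ are \emph{reward times}. There are no
other arrivals. Let $m$ be uniform on $\{0,\ldots,b-1\}$ and independent
of the walk, and put
\[
\mathcal Z_m=\{t\in\mathbb Z:(t\bmod4b)<b+m\}.
\]
For a reward time $r$, let $\nu_r(t)$ be the probability that the backward
walk from $r$ first enters $\mathcal Z_m$ at $t$. If $\nu_r(t)>0$, then
$t\le r-b$ and $t$ is not a reward time. Sums over $r$ below range over
reward times.

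\begin{lemma}[Fee coefficients]
\label{lem:fees}
For every entry time $a$ and reward time $r$,
\begin{equation}
\label{eq:fair}
\sigma_{r-a}=\sum_t\nu_r(t)\sigma_{t-a}.
\end{equation}
For every $t\ge0$, we have $\sum_r\nu_r(t)\le50$. If $N\ge2$, then
$\sum_{t\ge0}\nu_r(t)\le1/3$ for every $r$.
\end{lemma}

\begin{proof}
Every $\mathcal Z_m$ contains $a$, so \eqref{eq:fair} is the Markov
property at the first entrance.

A first entrance at $t$ by a jump of length $k$ requires
$t\in\mathcal Z_m$ and $t+k\notin\mathcal Z_m$. At most $\min\{k,b\}$
values of $m$ allow this. Hence
\[
\sum_r\nu_r(t)
\le\frac1b\sum_kf_k\min\{k,b\}\sum_r\sigma_{r-t-k}
\le\frac Ub\,\E\min\{X,b\}.
\]
Conditioning on the last visit within distance $n$ gives
$\sum_{j\le n}\sigma_j\Prob(X>n-j)=1$. Summing over $0\le n\le2b-2$ gives
$U_b\,\E\min\{X,b\}\le2b$. The displayed sum is thus at most
$2U/U_b\le50$.

After an entrance at $t\ge0$, the walk makes on average $U_b$ visits to
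$(t-b,t]$. These visits lie at distances in $[b,b+T-1]$ from $r$. Hence
$U_b\sum_{t\ge0}\nu_r(t)\le W(b)$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renewal}]
Define
\[
v_k=\sum_{l=1}^N\sum_{i=0}^{b-1}\sigma_{4b(k+l)-i}
\quad(0\le k<N),
\qquad
\varphi=v/\norm v.
\]
Draw signs $\xi_1,\ldots,\xi_{3N}$, and put $\xi_n=0$ for $n\le0$. Let
$\mathcal F_t$ be generated by the controller's random seed and by the
signs of the periods whose first reward time is at most $t$. Set
\[
g_r=\frac12+\frac12\sin\Bigl(\sum_{k=0}^{N-1}\varphi_k\xi_{n-k}\Bigr)
\]
at each reward time $r$ of period $n$, and set
\[
g_t=-\sum_r\nu_r(t)\,\E[g_r\mid\mathcal F_t]
\]
at all other times $t\ge0$. The cost at time $t$ is $-(L_x/50)g_tx$, and
the first two rounds have zero cost. These costs are admissible by
Lemma~\ref{lem:fees}. We measure gains, meaning negative costs, in units
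of $L_x\rho_1/50$.

\emph{No controller has positive expected gain.}
Fix an entry time $a$, and put $Q_t=\sum_{t'\ge t}\sigma_{t'-a}g_{t'}$ for
$t\ge a$. By \eqref{eq:fair} and $g_r\ge0$,
\[
\E[Q_t\mid\mathcal F_t]
=\sum_{r\ge t}\E[g_r\mid\mathcal F_t]
\Bigl(\sigma_{r-a}-\sum_{t'\ge t}\nu_r(t')\sigma_{t'-a}\Bigr)\ge0,
\]
with equality at $t=a$. Let $\lambda_t$ be the unwithdrawn fraction of
this arrival at time $t$. It is $\mathcal F_t$-measurable and
nonincreasing. The gain from the arrival is
$\lambda_aQ_a-\sum_{t>a}(\lambda_{t-1}-\lambda_t)Q_t$, whose expectation is
at most zero.

The policy $y^{(1)}$ gains zero. The gain $Z$ of $y^{(0)}$ has mean zero
by the equality case. Consequently,
\begin{equation}
\label{eq:reduce-Z}
\mathfrak R_T(\mathcal C)\ge\frac{L_x\rho_1}{50}\,\E[Z]_+
=\frac{L_x\rho_1}{100}\,\E|Z|.
\end{equation}

\emph{The gain $Z$ has large fluctuations.}
Let $Y_t=\sum_a\sigma_{t-a}$, summed over entry times. By \eqref{eq:fair},
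\[
Z=\sum_{t\ge0}g_tY_t
=\sum_r\sum_{t\ge0}\nu_r(t)Y_t\bigl(g_r-\E[g_r\mid\mathcal F_t]\bigr).
\]
We test $Z$ against $\Psi=\sin(\sum_n\xi_n/\sqrt{3N})$. For nonnegative
$a_n$ with $\sum_na_n^2\le1$, expand
\[
\sin\Bigl(\sum_na_n\xi_n\Bigr)
=\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}
\prod_{n\in S}\xi_n\sin a_n\prod_{n\notin S}\cos a_n.
\]
The sign of a nonzero coefficient depends only on $|S|$, and the
coefficient of $\xi_n$ is at least $a_n/4$. Suppose that $r$ is in period
$n$, that $t$ is in period $n'\ge1$, and that $\nu_r(t)>0$. Subtracting
$\E[g_r\mid\mathcal F_t]$ deletes exactly the terms with
$S\subseteq\{1,\ldots,n'-1\}$. Every remaining term has nonnegative
correlation with $\Psi$. Keeping only singletons gives
\[
\E\bigl[(g_r-\E[g_r\mid\mathcal F_t])\Psi\bigr]
\ge\frac1{32\sqrt{3N}}\sum_{k<N,\ k\le n-n'}\varphi_k.
\]
For $r$ in period $n$, put $h_r(k)=\sum_{t<4b(n-k)}\nu_r(t)Y_t\ge0$.
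Since $|\Psi|\le1$,
\begin{equation}
\label{eq:test}
\E|Z|\ge\frac1{32\sqrt{3N}}\sum_r\sum_{k<N}\varphi_kh_r(k).
\end{equation}

Fix $r$ in a period $n>2N$, and fix $k<N$. Let $Y'_t\le Y_t$ count only the
entry times in periods $n-k-N+1,\ldots,n-k$. After the last of these
entries, $Y'$ is nonincreasing, and $Y'_{4b(n-k+j)}=v_j$ for $0\le j<N$.
Let $\pi_l$ be the mass of $\nu_r$ on period $n-l$. Applying
\eqref{eq:fair} to these entry times gives
\[
h_r(k)\ge Y'_r-\sum_{t\ge4b(n-k)}\nu_r(t)Y'_t
\ge v_k-\sum_{l=0}^{k-1}\pi_lv_{k-1-l}.
\]
If $N=1$, the last sum is empty. Otherwise $\sum_{l<N}\pi_l\le1/3$ by
Lemma~\ref{lem:fees}. In both cases, Cauchy--Schwarz gives
$\sum_k\varphi_kh_r(k)\ge\frac23\norm v$. There are $bN$ such reward
times, so \eqref{eq:reduce-Z} and \eqref{eq:test} yield
\begin{equation}
\label{eq:v-bound}
\mathfrak R_T(\mathcal C)\gtrsim L_x\rho_1b\sqrt N\,\norm v
\gtrsim L_x\rho_1\sqrt{Tb}\,\norm v.
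\end{equation}

\emph{Comparison with $\Gamma_T$.}
We have $\Gamma_T^2=\rho_1^2\sum_{j=0}^{T-2}(j+1)^2\sigma_j^2$. Each term of
the sum with $j<8b$ is at most $U^2$. For $1\le k\le N$, monotonicity gives
$v_{k-1}\ge bk\sigma_{8bk}$. Hence the terms with $8bk\le j<8b(k+1)$
contribute $\lesssim bv_{k-1}^2$. The remaining terms contribute at most
\[
T^3\sigma_{8bN}^2\lesssim b\sum_{k=1}^N(bk\sigma_{8bk})^2\le b\norm v^2.
\]
It follows that $\Gamma_T\lesssim\rho_1\sqrt b\,(U+\norm v)$.

If $b=1$, Lemma~\ref{lem:sign} gives
$\mathfrak R_T(\mathcal C)\gtrsim L_x\rho_1U\sqrt T$, which together with
\eqref{eq:v-bound} proves the theorem. If $b\ge2$, then $W(b-1)>U/4$. The
sequence $W$ is nonincreasing, and it is log-convex because it is a sum of
log-convex sequences. Thus $W(4b)\ge W(8(b-1))\ge4^{-8}U$, and
\[
v_0\ge\frac14\sum_{j=4b}^{4b+4bN-1}\sigma_j
\ge\frac{bN}T\,W(4b)\gtrsim U.
\]
In this case \eqref{eq:v-bound} alone proves the theorem.
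\end{proof}

\subsection{A nested-interval construction}

On an aging curve, a fee that is fair to the youngest stock overcharges
older stock. A fee-and-reward episode can therefore be repeated only a
limited number of times before the overcharge outweighs the fluctuations.
We then move to a narrower interval of ages and start again.

\begin{theorem}[Lower bound for aging curves]
\label{thm:aging-lower}
For a $(\tau,A)$-aging curve and $T\ge2\tau$,
\[
\mathfrak R_T(\CI)\gtrsim_AL_x\bigl(\tau\sqrt T+\tau^2\log(T/\tau)\bigr).
\]
\end{theorem}

\begin{proof}
If $\tau<10A$, then $\rho_1=\alpha_0\ge\kappa\ge1/(100A^3)$, and
Lemma~\ref{lem:sign} proves the claim. Assume $\tau\ge10A$. By
\eqref{eq:slope}, $\rho_i\ge\frac12$ for $i\le\tau/(2A)$, so
Lemma~\ref{lem:sign} gives the term $\tau\sqrt T$. Also,
\[
\log(T/\tau)\le\log\min\{\tau,T/\tau\}+\sqrt T/\tau.
\]
It therefore suffices to prove a bound of order
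$L_x\tau^2\log\min\{\tau,T/\tau\}$.

Let $d_1$ be the largest power of five not exceeding $\tau/(10A)$. Stage
$k$ has parameter $d=d_15^{1-k}$ and consists of $n=625^{k-1}$ episodes of
$2\tau$ rounds. Note that $d^2\sqrt n=d_1^2$. The stage starts with an
interval $\{j_0+1,\ldots,j_0+5d\}$ of candidate pure policies, which is
$\{1,\ldots,5d_1\}$ in the first stage. Put $a=j_0+d$ and
$\chi=\rho_{a+d}/\rho_a$.

Each episode uses a fresh sign $\xi$ and costs $-(L_x/2)g_tx$. Its rounds,
numbered from one, are as follows:
\[
\begin{array}{l|c|c|c}
\text{Phase}&\text{Rounds}&w_t&g_t\\ \hline
\text{Arrival}&1,\ldots,d&1&0\\
\text{Fee}&a+d+1,\ldots,a+2d&0&-\chi\\
\text{Reward}&a+2d+1,\ldots,a+3d&0&1+\xi
\end{array}
\]
In all other rounds $w_t=g_t=0$. No stock survives into the next episode.
We measure gains in units of $L_x/2$.

An arrival has some age $i\in[a,a+2d)$ in a fee round, and it has age $i+d$
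in the reward round $d$ steps later. All these ages are below
$5d_1\le\tau/(2A)$. Since $\rho_{i+d}/\rho_i=\prod_{l=0}^{d-1}\alpha_{i+l}$,
conditions \eqref{eq:curv-lower} and \eqref{eq:curv-upper} give
\begin{equation}
\label{eq:overcharge}
0\le\chi\rho_i-\rho_{i+d}\le2Ad^2/\tau^2.
\end{equation}

Let $\lambda$ be the fraction of one arrival that the controller holds at
the start of the first reward round. It is chosen before $\xi$ is
revealed. The fraction held is at least $\lambda$ during the fee phase and
at most $\lambda$ during the reward phase. The gain from this arrival is
therefore at most $\lambda\sum_i((1+\xi)\rho_{i+d}-\chi\rho_i)$, where $i$
runs over its fee-phase ages. By \eqref{eq:overcharge}, the expectation is
at most zero.

The $d$ smallest candidates hold no stock in the fee and reward phases,
so they gain zero. The $d$ largest candidates hold all the stock. Each of
them gains $G\xi-\delta$ per episode, where $G\ge d^2/2$ and
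$0\le\delta\le2Ad^4/\tau^2$ are fixed throughout the stage. At the end of
the stage, let the better of these two groups be the next candidate
interval. Conditional on the earlier stages, the common gain of its
members has expectation
\[
\E\Bigl[G\sum_{l=1}^n\xi_l-n\delta\Bigr]_+
\ge\frac{d^2\sqrt n}{4\sqrt2}-\frac{2And^4}{\tau^2}
\ge d_1^2\Bigl(\frac1{4\sqrt2}-\frac1{50}\Bigr)\ge\frac{d_1^2}7.
\]

We can run $k^*=1+\min\{\log_5d_1,\lfloor\log_{1250}(T/(2\tau))\rfloor\}$
stages, because they take at most $2\tau\cdot1250^{k^*-1}\le T$ rounds.
A candidate that survives all stages collects all these gains. Hence
\[
\mathfrak R_T(\CI)\ge\frac{L_xk^*d_1^2}{14}
\gtrsim_AL_x\tau^2\log\min\{\tau,T/\tau\}.\qedhere
\]
\end{proof}

\subsection{Matching minimax rates}

\begin{theorem}[Minimax regret and the shape of the curve]
\label{thm:minimax}
For every log-convex curve, every $T\ge3$, and $\mathcal C=\CH$ or $\CI$,
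\[
L_x\Gamma_T\sqrt T\lesssim\mathfrak R_T(\mathcal C)
\le\sqrt3\,(L_x+L_u)\Gamma_T\sqrt T.
\]
For every $(\tau,A)$-aging curve and every $T\ge2\tau$,
\[
L_x\lesssim_A
\frac{\mathfrak R_T(\CI)}{\tau\sqrt T+\tau^2\log(T/\tau)}
\lesssim_AL_x+L_u.
\]
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:renewal}, using
$\CH\subseteq\CI$. For the second statement, combine
Theorems~\ref{thm:aging-upper} and~\ref{thm:aging-lower}.
\end{proof}

\begin{corollary}[Thresholds for log-convex curves]
\label{cor:thresholds}
Fix the cost constants and a log-convex curve. The minimax regret is
$O(\sqrt T)$ if and only if $\sum_ii^2\rho_i^2<\infty$. It is $o(T)$ if and
only if $i\rho_i\to0$. For $\rho_i=(1+i)^{-\beta}$, its order is $\sqrt T$
when $\beta>3/2$, $\sqrt{T\log T}$ when $\beta=3/2$, and $T^{2-\beta}$ when
$0\le\beta<3/2$.
\end{corollary}

\begin{proof}
The first and last claims follow by evaluating $\Gamma_T$. If
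$i\rho_i\to0$, then $\Gamma_T^2/T\to0$ by averaging. Conversely,
monotonicity gives $\Gamma_T^2/T\gtrsim(T\rho_T)^2$.
\end{proof}

Two further comparisons follow from the proofs, again for fixed cost
constants. First, a finite shelf life does not by itself reduce the rate.
Let $\rho_i=\mathbf1\{i<\tau\}$ with $T\ge2\tau\ge10$. Run a single stage of
the last construction with $j_0=0$, $d=\lfloor\tau/5\rfloor$, and
$n=\lfloor T/(2\tau)\rfloor$. Here $\delta=0$ and $G=d^2$, so the regret is
$\gtrsim L_x\tau^{3/2}\sqrt T$. This matches Theorem~\ref{thm:upper}.

Second, the independence of policy memory found in~\cite{an-cumulative}
extends to all log-convex curves but fails for aging curves. The proof of
Theorem~\ref{thm:aging-upper} uses the particular set $\mathcal J$ only
through its size and the rounding error. Taking $\mathcal J=\{1,\tau\}$
gives regret $O(\tau\sqrt T+\tau^2)$ against $\mathcal C_1$. For
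straight-line decay at $T=\tau^2$, the minimax regret thus has order
$\tau^2$ against $\mathcal C_1$ and order $\tau^2\log\tau$ against $\CI$.

\section{Conclusion}

When the loss rate of stored resource does not increase with age, the
minimax regret against cumulative policies has order
$(T\sum_{i<T}i^2\rho_i^2)^{1/2}$. The known geometric rate is one case of
this formula, and scheduling each arrival irrevocably loses only a
constant factor. On aging curves, the order in which stock is withdrawn
supplies the resource needed to change policy, and the rate falls to
$\tau\sqrt T+\tau^2\log(T/\tau)$. We have not determined the rate for
every curve outside these classes, nor the separate dependence on $L_x$
and $L_u$.

\end{document}
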